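# The Approximation Threshold of Set k-Cover for Large k

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Set $k$-Cover, sensors are divided among $k$ time slots so as to maximize the number of pairs (region, slot) in which the region is monitored. A uniformly random schedule has approximation ratio $1-(1-1/k)^k$. For all sufficiently large $k$, we give a randomized polynomial-time algorithm whose ratio is arbitrarily close to

$$\rho_k=\frac{k^2}{k^2-k+1}\Big(1-\big(1-\tfrac1k\big)^k\Big).$$

Under the Unique Games Conjecture, every larger ratio is NP-hard to achieve.

We also study instances in which each region is seen by at most $d$ sensors. For all $k,d\ge2$ we improve on the ratio of the random schedule by an explicit amount. For fixed $d$ and $k\to\infty$ we obtain the ratio $1-\frac{d-1}{2k}+(1+o(1))\frac{(d-1)\ln k}{k^2}$, which is optimal up to the $o(1)$ under the same conjecture.

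## 1 Introduction

A sensor that is awake in only one of $k$ time slots lasts about $k$ times longer. The price is that some regions go unobserved in some slots. Set $k$-Cover asks for the schedule that loses the least coverage.

We use the hypergraph formulation of Deshpande, Khuller, Malekian and Toossi [6]. The vertices are the sensors. Each region gives a hyperedge $R$, consisting of the sensors that see it; hyperedges may repeat. A schedule is a coloring of the vertices with $k$ colors. The *benefit* of a hyperedge is the number of distinct colors on it, and OPT is the maximum total benefit. We write $d$ for an upper bound on the hyperedge sizes.

Under a uniformly random coloring, a hyperedge of size $n$ has expected benefit

$$U_n=k\big(1-(1-\tfrac1k)^n\big)=\sum_{i=0}^{n-1}(1-\tfrac1k)^i .$$

This gives the ratio $U_m/m$, where $m=\min(d,k)$ [1]. The main theorem of [6] gives the ratio $\frac1d+\frac{\alpha_k}{2}(1-\frac1d)$, proved for hyperedges of size $d\le k$, where $\alpha_k<1$ is the Frieze–Jerrum ratio for Max $k$-Cut. Since $U_d\ge d-\binom d2/k\ge (d+1)/2$ in that range, the bound to beat for general $d$ is still $U_m/m$.

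**Outline of Contributions:**

Our main algorithm (Section 3) has ratio

$$\rho_k=\frac{U_k}{k-1+1/k}=1-\frac1e+\Big(1-\frac1{2e}\Big)\frac1k+O(k^{-2})$$

for all $k\ge k_0$ and hyperedges of arbitrary sizes. For comparison, $U_k/k=1-\frac1e+\frac1{2ek}+O(k^{-2})$. The absolute constant $k_0$ given by our proof is very large, and we do not estimate it.

Section 4 treats bounded $d$. For all $k,d\ge2$ we obtain the ratio $\frac{U_m}{m}+\frac{m-1}{100k^2}$. For fixed $d$ and $k\to\infty$ we raise the gain over $U_d/d$ to $(1+o(1))(d-1)\ln k/k^2$.

Section 5 proves hardness under the Unique Games Conjecture (UGC) [13]. It shows that $\rho_k$ is the exact threshold for $k\ge k_0$ and $d\ge k$. It also shows that our gain for fixed $d$ is asymptotically optimal, and that our general gain has the right order when $d=\Omega(k)$. A recent preprint [17] presents a proof of the UGC; with that result, these are NP-hardness statements.

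Ratios refer to expected benefit. As usual, we suppress the arbitrarily small loss from solving and rounding a semidefinite program (SDP) in finite precision.

## 2 Prior Work

Slijepcevic and Potkonjak [19] proposed rotating among disjoint sets of sensors. Abrams, Goel and Plotkin [1] introduced the present objective, analyzed and derandomized the random coloring, and proved hardness beyond $15/16$. They asked whether their guarantee is tight for $k>2$.

Deshpande et al. [6] replace each hyperedge by a clique and apply the algorithm of Frieze and Jerrum [10]. Besides their general bound, they obtain $(1+\alpha_k)/2$ for $d=2$ and $\frac13+\frac{\alpha_k}2$ for $d=3$. In the smallest cases, such as $d=2$ and $d=k=3$, specialized bounds like these are better than our Theorem 2. They also propose a direct SDP with one extra variable per hyperedge, without a worst-case analysis. Our relaxation has that form, with different constraints. For $d=2$, our asymptotic results follow from [6, 10] and the Max $k$-Cut hardness of Khot, Kindler, Mossel and O'Donnell [14].

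Set $k$-Cover is welfare maximization for $k$ players with the same coverage valuation. For general monotone submodular valuations, $1-(1-1/k)^k$ is the optimal ratio with value queries [8, 16]. For coverage valuations and many players, hardness beyond $1-1/e$ is known [15]. Filmus, Schwartz and Smal [9] used an SDP, mixed with a uniform solution, to separate coverage from submodular maximization under a cardinality constraint.

Several of our tools are borrowed. Projecting vectors at random and then rounding independently is the scheme of Feige and Langberg [7]. Shrinking correlations is Zwick's outward rotation [20]. Håstad [12] beat the random assignment by biasing it slightly with an SDP solution, and hyperplane rounding [11] was applied to rainbow-colorable hypergraphs in [4]. Our hardness proofs use Raghavendra's theorem [18]. The first of them applies the pairwise independence principle of Austrin and Mossel [3] and Austrin and Håstad [2]. Appendix A states the external results we need.

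## 3 Soft-max approach

All our algorithms start from the Frieze–Jerrum constraints. Each vertex $u$ has a unit vector $y_u$, and

$$r_{uv}=y_u\cdot y_v\ge-\frac1{k-1},\qquad c_{uv}=\frac{1+(k-1)r_{uv}}k\in[0,1].$$

Note that $r_{uv}\le c_{uv}$. Mapping the colors to the vertices of a regular simplex turns any coloring into a solution in which $c_{uv}$ indicates whether $u$ and $v$ have the same color.

**Theorem 1.** *There is an absolute constant $k_0$ and a randomized algorithm with ratio $\rho_k$ for Set $k$-Cover for every $k\ge k_0$. The hyperedges may have arbitrary sizes, and the running time is polynomial in $k$ and the size of the hypergraph.*

The critical example is a hyperedge of size $k$ whose vectors are orthogonal. The relaxation values it at $k-1+1/k$, and our rounding earns $U_k$ on it. We mix two roundings so that, at this point, the expected benefit falls with the average correlation exactly $\rho_k$ times as fast as the relaxed value does. The analysis shows that no other configuration is worse.

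**Definitions:**

Write $\rho=\rho_k$, and set

$$\varepsilon=\tfrac1{100},\quad K=800,\quad L=\lceil e^{K+1}\rceil,\quad T=10^4L,\quad \eta=20/T,\quad h=\lfloor k/L\rfloor .$$

In this section $k$ is sufficiently large, so $0.63<\rho<1$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $k\to\infty$. They may depend on these constants, but are uniform over hyperedges and vector solutions.

For a hyperedge $R$, put $n=|R|$, $m=\min(n,k)$, $t=n-m$ and $w=|n-k|$. Thus $0\le t\le w$. Call $R$ *critical* if $w\le\eta k$.

For an array $x$ indexed by the unordered pairs of $R$, let $\bar x$ be its mean and $\|x\|$ its root mean square.

For a vertex $u$ of a critical hyperedge $R$, consider the numbers $c_{uv}$ with $v\in R\setminus\{u\}$. Let $\mu_u$ be the largest of them, and let $\tau_u$ be the average of the $h$ largest.

### 3.1 The relaxation and the algorithm

Give each hyperedge a variable $\delta=\delta_R\ge0$. We maximize $\sum_R(m-\delta)$ subject to the Frieze–Jerrum constraints and, for every critical $R$,

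$$(m-1)\big(\bar c+\varepsilon(\|c\|-\bar c)\big)\le\delta+3\varepsilon t,\tag{1}$$

$$\sum_{u\in R}\max(\tau_u,\varepsilon\mu_u)\le\delta+2\varepsilon t+\frac{t(\delta+t)+n}{h}.\tag{2}$$

Constraint (1) is a second-order cone constraint, and (2) has a linear formulation of polynomial size. So this is an SDP of polynomial size.

To round it, draw independent standard Gaussian vectors $g_1,\dots,g_k$ and put $X_{uj}=\sqrt T\,g_j\cdot y_u$. Each vertex $u$ then independently takes color $j$ with probability

$$\pi_{uj}=\frac{e^{X_{uj}}}{\sum_l e^{X_{ul}}}.$$

The algorithm returns the better of this *soft-max coloring* and a uniformly random coloring.

**Lemma 1.** *The value of the relaxation is at least OPT.*

*Proof.* Take the simplex solution of a coloring. If $R$ has $j$ colors, set $\delta=m-j$ and $\Delta=n-j=\delta+t$. When $\Delta=0$, both left-hand sides vanish, so assume $\Delta\ge1$.

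For (1), let $z=\Delta/(n-1)$ and $\beta=(\Delta+1)/n$, so that $z\le\beta\le2z$. As observed in [6, Lemma 1], at most $\binom{\Delta+1}2$ pairs are monochromatic. Hence $\bar c\le\beta z$. Also $\|c\|=\sqrt{\bar c}$, and $(1-\varepsilon)\bar c+\varepsilon\sqrt{\bar c}$ increases with $\bar c$. We have

$$\beta z=z-(1-\tfrac1n)z(1-z),\qquad \sqrt{\beta z}-\beta z\le\sqrt2\,z(1-z).$$

Since $n$ is large,

$$\bar c+\varepsilon(\|c\|-\bar c)\le\varphi(z):=2\varepsilon z+(1-2\varepsilon)z^2 .$$

Write $z=(1-x)z_0+x$, where $x=\delta/(m-1)$ and $z_0=t/(n-1)\le\varepsilon$. Convexity and $\varphi(1)=1$ give $\varphi(z)\le x+3\varepsilon z_0$. Multiplying by $m-1$ proves (1).

For (2), a color class of size one in $R$ contributes nothing. A class of size $b\ge2$ contributes

$$b\max\Big(\varepsilon,\min\big(1,\tfrac{b-1}h\big)\Big)\le(b-1)\omega,\qquad \omega=\max\Big(2\varepsilon,\min\big(1+\tfrac1h,\tfrac{\Delta+1}h\big)\Big).$$

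Here we used $b\le\Delta+1$ and $\min(\frac b{b-1},\frac bh)\le1+\frac1h$. The total is at most

$$\omega\Delta\le\delta\big(1+\tfrac1h\big)+t\big(2\varepsilon+\tfrac{\Delta+1}h\big),$$

which gives (2) because $\delta+t\le n$. □

### 3.2 Derivatives of the expected benefit

For $s\in[0,1]$, multiply the off-diagonal entries of the Gram matrix $(r_{uv})$ by $s$. The result is again a Gram matrix of unit vectors. Let $F(R,s)$ be the expected number of colors that its soft-max coloring puts on a vertex set $R$. By symmetry among the colors,

$$F(R,s)=k-k\,\mathbb E\Phi,\qquad \Phi=\prod_{u\in R}(1-p_u),\qquad p_u=\pi_{u1}.$$

In particular $F(R,0)=U_{|R|}$. For a given $R$ and $s$, define

$$W_u=e^{X_{u1}-T/2},\qquad S=\frac1k\sum_{u\in R}W_u,\qquad M_Q=\mathbb E\Big[e^{-S}\prod_{u\in Q}W_u\Big]\quad(Q\subseteq R).$$

Then $\mathbb EW_u=1$, and $\mathbb EW_uW_v=e^{sTr_{uv}}$ for $u\ne v$. By Hölder's inequality, $M_Q=O(1)$ for $|Q|\le4$. Below, $P$ and $P'$ range over unordered pairs in $R$.

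**Lemma 2.** *Let $R$ be any set of $n\le2k$ vertices. Uniformly in $s$ and in the pairs,*

$$-\partial_sF=\frac Tk\sum_Pr_P\big(M_P+o(1)\big),\qquad -\partial_s^2F=kT^2\sum_{P,P'}H_{PP'}\,r_Pr_{P'},$$

*where $H$ is symmetric and $H_{PP'}=(-1/k)^{|P\cup P'|}\big(M_{P\cup P'}+o(1)\big)$. Moreover, for $n\ge2$,*

$$-\partial_sF(R,0)=A_n\bar r,\qquad A_n=T\theta\,\frac{n(n-1)}{2k}\big(1-\tfrac1k\big)^{n-2},$$

*where $\theta=1+o(1)$ depends only on $k$.*

*Proof.* Let $\mathcal D_{uv}=\sum_j\partial^2/\partial X_{uj}\partial X_{vj}$. Applying Gaussian interpolation (Fact A) twice gives

$$\partial_s\mathbb E\Phi=T\sum_Pr_P\,\mathbb E\mathcal D_P\Phi,\qquad \partial_s^2\mathbb E\Phi=T^2\sum_{P,P'}r_Pr_{P'}\,\mathbb E\mathcal D_P\mathcal D_{P'}\Phi .$$

Set $H_{PP'}=\mathbb E\mathcal D_P\mathcal D_{P'}\Phi$. For distinct vertices $u,v,a,b$, the operators $\mathcal D_{uv}$, $\mathcal D_{uv}^2$, $\mathcal D_{uv}\mathcal D_{ua}$ and $\mathcal D_{uv}\mathcal D_{ab}$ send $\Phi$ respectively to

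$$\langle\nabla p_u,\nabla p_v\rangle,\quad \langle\nabla^2p_u,\nabla^2p_v\rangle,\quad -\nabla p_v^{\top}(\nabla^2p_u)\nabla p_a,\quad \langle\nabla p_u,\nabla p_v\rangle\langle\nabla p_a,\nabla p_b\rangle,$$

each multiplied by $\prod_{i\in R\setminus Q}(1-p_i)$. Here $Q$ is the set of vertices involved, and matrices carry the Frobenius inner product.

Let $\mathbf e_1$ be the first coordinate vector and $\pi_u=(\pi_{uj})_j$. Then

$$\nabla p_u=p_u(\mathbf e_1-\pi_u),\qquad \nabla^2p_u=p_u\big[(\mathbf e_1-\pi_u)(\mathbf e_1-\pi_u)^\top-\operatorname{diag}\pi_u+\pi_u\pi_u^\top\big].$$

The bracket differs from $\mathbf e_1\mathbf e_1^\top$ by $O(|\pi_u|_2)$ in Frobenius norm.

We have $kp_u=W_u/Z_u$, where $Z_u$ is an average of $k$ independent variables distributed as $W_u$. Thus $Z_u$ has mean 1 and variance $O(1/k)$. Each of its positive and negative moments is bounded, by Jensen's inequality. It follows that $kp_u-W_u\to0$ in $L^p$ for every fixed finite $p$. The same holds for $|\pi_u|_2$, since $|\pi_u|_2\le1$ and $\mathbb E|\pi_u|_2^2=k\,\mathbb Ep_u^2=O(1/k)$. Finally,

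$$\Big|\prod_{i\in R\setminus Q}(1-p_i)-e^{-S}\Big|\le\sum_{i\in R}p_i^2+\frac1k\sum_{i\in R}|kp_i-W_i|+\sum_{i\in Q}p_i ,$$

and the right-hand side also tends to zero in every such $L^p$.

These estimates use only the distributions of single vertices, so they are uniform in the correlations. By Hölder's inequality, we may replace $k\nabla p_u$ by $W_u\mathbf e_1$, $k\nabla^2p_u$ by $W_u\mathbf e_1\mathbf e_1^\top$, and the product by $e^{-S}$, with error $o(1)$. This proves the first two formulas.

At $s=0$ the vertices are independent, so $\mathbb E\mathcal D_P\Phi=|\mathbb E\nabla p_u|_2^2\,(1-1/k)^{n-2}$. Take $\theta=k^2|\mathbb E\nabla p_u|_2^2$, which tends to 1 by the same estimates. □

For the analysis only, we give the soft-max coloring the weight

$$q=\frac{\rho(k-1)^2}{kA_k}$$

and the uniform coloring the weight $1-q$. This choice gives

$$qA_k\bar r=\rho(k-1)\big(\bar c-\tfrac1k\big),\qquad qT=2e\rho+o(1)\in[3,4].\tag{3}$$

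### 3.3 Analysis of one hyperedge

Lemma 3 handles the hyperedges for which the uniform coloring suffices. For the others, Lemma 4 bounds the loss of the soft-max coloring at small correlations, with no asymptotic error and a quadratic surplus. Lemma 5 bounds the remaining loss up to an error $o(k)$, which the surplus will absorb.

**Lemma 3.** *Every critical hyperedge satisfies*

$$U_n\ge\rho\big(m-1+\tfrac1k\big)+\frac w4.\tag{4}$$

*If $R$ is not critical, or if $\delta>\eta k$, then $(1-q)U_n\ge\rho(m-\delta)$.*

*Proof.* At $n=k$, (4) is an equality. For $|i-k|\le\eta k$, the increment $U_{i+1}-U_i=(1-1/k)^i$ lies in $[0.36,0.38]$. Since $\rho>0.63$, (4) follows on both sides of $k$.

By (3), $qU_n\le4k/T=\eta k/5$. So for critical sizes,

$$(1-q)U_n\ge\rho m-1+\frac w4-\frac{\eta k}5 .$$

This is at least $\rho(m-\delta)$ when $\delta>\eta k$. It is at least $\rho m$ when $w=\lfloor\eta k\rfloor$. The quotient $U_n/m$ decreases in $n$ for $n\le k$ and increases for $n\ge k$. Hence $(1-q)U_n\ge\rho m$ for all noncritical sizes. □

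In the next two lemmas, $R$ is critical, $\delta\le\eta k$, and

$$B=\rho\big(\delta-1+\tfrac1k\big)+4\varepsilon w .$$

**Lemma 4.** *There is an absolute constant $\gamma\in(0,\frac1{10}]$ such that, whenever $s\in[0,1]$ and $s\|r\|\le\gamma$,*

$$q\big(U_n-F(R,s)\big)\le sB-ks^2\|r\|^2 .$$

*Proof.* Consider the matrix $H$ of Lemma 2 at any parameter $\sigma\in[0,s]$. Each row has one entry of order at most $k^{-2}$, $O(k)$ entries of order at most $k^{-3}$, and $O(k^2)$ entries of order at most $k^{-4}$. So the operator norm of $H$ is $O(k^{-2})$. As there are $O(k^2)$ pairs,

$$|x^\top Hx'|\le C\|x\|\,\|x'\|$$

for all arrays $x,x'$. The constant $C$, like $C'$ and $C''$ below, does not depend on $\gamma$.

Next we evaluate $H$ on the all-ones array. Separate the cases in which $P$ and $P'$ are equal, share one vertex, or are disjoint. This gives

$$\mathbf 1^\top H\mathbf 1=\mathbb Ef(S)+o(1),\qquad f(z)=e^{-z}\Big(\frac{z^2}2-z^3+\frac{z^4}4\Big),$$

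because the terms with repeated vertices in the expansions of $S^2,S^3,S^4$ contribute $O(1/k)$.

We have $f(1)=-\frac1{4e}<-0.09$ and $|f'|\le26$ on $[0,\infty)$. Also $|\mathbb ES-1|\le\eta$. Since $\operatorname{Cov}(W_u,W_v)=e^{\sigma Tr_{uv}}-1$ for $u\ne v$, we have $\operatorname{Var}S=O(\sigma\|r\|+1/k)=O(\gamma+1/k)$. Therefore $\mathbf 1^\top H\mathbf 1\le-1/20$ if $\gamma$ is small enough and $k$ is large.

Write $r=\bar r\mathbf 1+x$, so that $\|r\|^2=\bar r^2+\|x\|^2$. Then

$$r^\top Hr\le-\frac{\bar r^2}{20}+2C|\bar r|\,\|x\|+C\|x\|^2\le-\frac{\|r\|^2}{40}+C'\|x\|^2 .$$

Since $qT^2\ge80$, Taylor's theorem gives

$$q\big(U_n-F(R,s)\big)\le s\,qA_n\bar r+C''ks^2\|x\|^2-ks^2\|r\|^2.\tag{5}$$

We bound the first two terms on the right. By (1), $\bar c\le2\eta$, and so $|\bar c-1/k|\le2\eta$. Moreover,

$$\frac{A_n}{A_k}=\frac nk\cdot\frac{n-1}{k-1}\cdot\big(1-\tfrac1k\big)^{n-k}.$$

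The logarithm of each factor has absolute value at most $1.1\,w/k$, so $|A_n/A_k-1|\le4w/k$. Using (3) and $k-m\le w$,

$$qA_n\bar r\le\rho(k-1)\big(\bar c-\tfrac1k\big)+8\eta w\le\rho\big((m-1)\bar c-1+\tfrac1k\big)+\varepsilon w.\tag{6}$$

For the second term, note that

$$\|x\|^2=\Big(\frac k{k-1}\Big)^2(\|c\|^2-\bar c^2)\le3\|c\|(\|c\|-\bar c),\qquad s\|c\|\le s\|r\|+\tfrac1k\le2\gamma .$$

Choose $\gamma\le\varepsilon/(12C'')$. Since $\rho(m-1)\ge k/2$,

$$C''ks^2\|x\|^2\le s\rho\varepsilon(m-1)(\|c\|-\bar c).\tag{7}$$

Substitute (6) and (7) in (5), and apply (1) and $t\le w$. □

**Lemma 5.** $q\big(F(R,\gamma)-F(R,1)\big)\le(1-\gamma)B+o(k)$.

*Proof.* Let $D=\{u\in R:\mu_u>K/T\}$ and $R'=R\setminus D$. Removing a vertex loses at most one color, so

$$F(R,\gamma)-F(R,1)\le|D|+F(R',\gamma)-F(R',1).$$

By (3), $q|D|\le\frac4K\sum_{u\in D}\mu_u=\frac\varepsilon2\sum_{u\in D}\mu_u$.

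Now apply Lemma 2 to $R'$, at any $s$. Fix $u\in R'$, and put $a_v=\frac ekM_{\{u,v\}}\ge0$ for $v\in R'\setminus\{u\}$. Since $ze^{-z}\le1/e$,

$$\sum_va_v\le e\,\mathbb E\big[W_uSe^{-S}\big]\le1 .$$

Since $r_{uv}\le\mu_u\le K/T$, we also have $a_v\le e^{K+1}/k\le1/h$. These two bounds imply

$$\sum_va_vr_{uv}\le\sum_va_vc_{uv}\le\tau_u .$$

Summing over $u$ and using (3),

$$-q\,\partial_sF(R',s)\le\frac{qT}{2e}\sum_{u\in R'}\tau_u+o(k)=\rho\sum_{u\in R'}\tau_u+o(k).$$

Integrate over $[\gamma,1]$. As $(1-\gamma)\rho\ge\frac12$, we obtain

$$q\big(F(R,\gamma)-F(R,1)\big)\le(1-\gamma)\rho\sum_{u\in R}\max(\tau_u,\varepsilon\mu_u)+o(k).$$

Finally, $(\delta+t)/h\le2\eta k/h\le\varepsilon$ and $n/h=O(1)$. So (2) bounds the sum by $\delta+3\varepsilon t+O(1)$, and the lemma follows. □

*Proof of Theorem 1.* The better of two colorings is at least as good as any weighted average of them. By Lemma 1, it suffices to show for each hyperedge that

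$$(1-q)U_n+qF(R,1)\ge\rho(m-\delta).\tag{8}$$

By Lemma 3, we may assume that $R$ is critical and $\delta\le\eta k$.

We claim that $q(U_n-F(R,1))\le B$. If $\|r\|\le\gamma$, this follows from Lemma 4 with $s=1$. Otherwise $\gamma<\|r\|\le1$. Adding Lemma 4 with $s=\gamma$ to Lemma 5 gives

$$q\big(U_n-F(R,1)\big)\le B-\gamma^4k+o(k)\le B$$

for large $k$. By the claim and (4), the left-hand side of (8) is at least

$$U_n-B\ge\rho(m-\delta)+\big(\tfrac14-4\varepsilon\big)w\ge\rho(m-\delta).\qquad\square$$

## 4 Hyperedges of bounded size

### 4.1 Analysis for all k and d

For $1\le n\le k$, let $\lambda_n=\frac{U_n}n+\frac{n-1}{100k^2}$.

**Theorem 2.** *For all $k,d\ge2$, Set $k$-Cover with hyperedges of size at most $d$ has a randomized polynomial-time algorithm with ratio $\lambda_{\min(d,k)}$.*

*Proof.* For $n<k$,

$$\frac{U_n}n-\frac{U_{n+1}}{n+1}=\frac{\sum_{i<n}\big((1-\frac1k)^i-(1-\frac1k)^n\big)}{n(n+1)}\ge\frac{(1-1/k)^{n-1}}{2k}\ge\frac1{8k}.$$

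Hence $1=\lambda_1\ge\dots\ge\lambda_k$.

Let $a=1/(2k)$ and $k'=2\lfloor k/2\rfloor$. Give $k'/2$ colors the sign $\xi_j=1$, another $k'/2$ the sign $-1$, and any remaining color the sign $0$. Given Frieze–Jerrum vectors, draw a standard Gaussian vector $g$ and put $\sigma_u=\operatorname{sign}(g\cdot y_u)$. Each vertex $u$ independently takes color $j$ with probability

$$\tfrac1k+\big(1-\tfrac1k\big)\xi_j\sigma_u\tanh a .$$

For a hyperedge $R$ of size $n$, let $Y=\sum_{u\in R}\sigma_u$. Since $1\pm\tanh a=e^{\pm a}/\cosh a$, its expected benefit is

$$U_n-k'\big(1-\tfrac1k\big)^n\Big(\frac{\mathbb E\cosh(aY)}{\cosh^na}-1\Big).$$

The power series of $\cosh$ gives $\cosh(aY)\le1+(Y^2/n^2)(\cosh(an)-1)$. With $\kappa=\frac2{\pi(k-1)}$, we have

$$\mathbb E\sigma_u\sigma_v=\tfrac2\pi\arcsin r_{uv}\le\max\big(\tfrac2\pi r_{uv},r_{uv}\big)\le c_{uv}-\kappa(1-c_{uv}).$$

The last step bounds a convex function by its chord on $[-\frac1{k-1},1]$.

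Let $Z$ be the sum of $c_{uv}$ over ordered pairs of distinct vertices in $R$, and put

$$V=n+Z-\kappa\big(n(n-1)-Z\big),\qquad G=\frac{1+V(\cosh(an)-1)/n^2}{\cosh^na}.$$

Then $\mathbb EY^2\le V$, so the expected benefit is at least

$$\ell_n(Z):=U_n-k'\big(1-\tfrac1k\big)^n(G-1).$$

This is a decreasing affine function of $Z$. The algorithm maximizes $\sum_R\ell_{|R|}(Z_R)$ under the Frieze–Jerrum constraints and rounds as above.

A coloring with $j$ colors on $R$ has $Z\le(n-j)(n-j+1)$. With $m=\min(n,k)$, it therefore suffices to prove

$$\ell_n\big((n-j)(n-j+1)\big)\ge\lambda_mj\qquad(1\le j\le m).$$

The left-hand side is concave in $j$, so we check the endpoints.

*Case $j=1$.* Here $V=n^2$, and $\ell_n$ is the exact expected benefit when all the $\sigma_u$ agree. It is thus at least $1\ge\lambda_m$.

*Case $2\le j=n\le k$.* Here $V=n(1-\kappa(n-1))$. We use

$$\cosh x-1\le\frac{x^2}2\Big(1+\frac{x^2}{11}\Big)\qquad(0\le x\le1).\tag{9}$$

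Let $b=na^2/2\le1/16$. We have $\cosh^na\ge1+b$, $\ \kappa\ge0.63/k$ and $(an)^2/11\le(n-1)/(22k)$. Hence

$$1-G\ge\frac b{1+b}\cdot\frac{0.58(n-1)}k\ge\frac{0.068\,n(n-1)}{k^3}.$$

Since $k'(1-1/k)^n\ge k/6$, this gives $\ell_n\ge n\lambda_n$.

*Case $j=k<n$.* Let $t=n-k$ and $G^+=\max(G,1)$. Then $\ell_n\ge k-k(1-1/k)^nG^+$.

If $t\le k$, then $V\le k+t(t+2)\le3kt$, and (9) gives $G^+\le1+t/(2k)$. If $t>k$, then $G^+\le\cosh(an)\le\cosh(t/k)$, so $e^{-t/k}G^+\le(1+e^{-2})/2$. In both cases $(1-1/k)^tG^+\le e^{-1/(2k)}$. Therefore

$$\ell_n\ge U_k+k\big(1-\tfrac1k\big)^k\big(1-e^{-1/(2k)}\big)\ge U_k+\tfrac1{16}\ge k\lambda_k.\qquad\square$$

### 4.2 Analysis for fixed d

For fixed $d$, the random coloring has ratio $1-\frac{d-1}{2k}+O_d(k^{-2})$. The clique relaxation of [6], with a small outward rotation, does better.

**Theorem 3.** *Fix $d\ge2$ and let $k\to\infty$. Set $k$-Cover with hyperedges of size at most $d$ has a randomized polynomial-time algorithm with ratio*

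$$1-\frac{d-1}{2k}+(1-o(1))\frac{(d-1)\ln k}{k^2}.$$

*Proof.* Minimize $\sum_R\sum_{P\subseteq R}c_P$ under the Frieze–Jerrum constraints, where $P$ ranges over pairs. Multiply the off-diagonal inner products by $s=1-1/\sqrt{\ln k}$. Using the new vectors, give $u$ the color $j$ that maximizes $g_j\cdot y_u$.

By Fact B, a pair $P$ is monochromatic with probability $\Gamma(sr_P)$, where $\Gamma(x)=\sum_ia_ix^i$ and $a_i\ge0$. Fact C gives $\Gamma(s)\le k\cdot k^{-2/(1+s)}=o(1)$. For $|x|\le1$,

$$\Gamma(sx)\le\frac1k+a_1sx+x^2\sum_{i\ge2}a_is^i .$$

The right-hand side is convex in $x$. It equals $\Gamma(s)$ at $x=1$, and its value at $x=-1/(k-1)$ is

$$\Gamma_0=\frac1k-(2+o(1))\frac{\ln k}{k^2}>0 .$$

Thus $\Gamma(sr_P)\le\Gamma_0+c_P\Gamma(s)$.

The benefit of $R$ is at least $|R|$ minus its number of monochromatic pairs. With $\lambda=1-(d-1)\Gamma_0/2$, the expected total benefit is therefore at least

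$$\lambda\sum_R|R|-\Gamma(s)\sum_R\sum_{P\subseteq R}c_P .$$

Comparison with an optimal coloring bounds the double sum by $\binom d2\big(\sum_R|R|-\mathrm{OPT}\big)$. For large $k$ we have $\binom d2\Gamma(s)\le\lambda$, so the expected benefit is at least $\lambda\cdot\mathrm{OPT}$. □

## 5 Hardness of Approximation

**Theorem 4.** *Assume the UGC. Fix $2\le d\le k$, and consider Set $k$-Cover with hyperedges of size at most $d$.*

*(a) It is NP-hard to achieve any constant ratio greater than $\dfrac{U_d}{d-(d-1)/k}$. For $d=k$, this number is $\rho_k$.*

*(b) There is a constant $C_d$ such that, for $k$ large in terms of $d$, it is NP-hard to achieve the ratio $1-\frac{d-1}{2k}+\frac{(d-1)\ln k+C_d}{k^2}$.*

Hardness for $d=k$ carries over to all larger $d$. The bound in (a) is at most $U_d/d+1/k$, so the gain in Theorem 2 has the optimal order when $d=\Omega(k)$.

By Fact D, it suffices to construct integrality gaps for the basic SDP. We use a standard way of building its solutions.

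**Lemma 6.** *Let $y_u$ be Frieze–Jerrum vectors. Suppose that each hyperedge has a distribution on colorings that is invariant under permutations of the colors, and in which each pair $u,v$ agrees with probability $c_{uv}$. Then these distributions extend to a solution of the basic SDP.*

*Proof.* Take $b_{u,i}=\frac1kb_0+k^{-1/2}\,y_u\otimes(\mathbf e_i-\frac1k\mathbf 1)$, where $b_0$ is a unit vector orthogonal to all the tensors. Then $b_0\cdot b_{u,i}=1/k$. The product $b_{u,i}\cdot b_{v,j}$ equals $c_{uv}/k$ if $i=j$, and $\frac{1-c_{uv}}{k(k-1)}$ otherwise. These are the required probabilities. □

*Proof of Theorem 4(a).* Take the complete $d$-uniform hypergraph on $N$ vertices, with orthonormal vectors, so that $c_{uv}=1/k$. On each hyperedge, use a uniformly random constant coloring with probability $1/k$, and a uniformly random injective coloring otherwise. By Lemma 6, the SDP value per hyperedge is at least $d-(d-1)/k$.

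A coloring whose classes have densities $x_1,\dots,x_k$ has average benefit $\sum_j(1-(1-x_j)^d)+o(1)$ as $N\to\infty$. By concavity, this is at most $U_d+o(1)$. Now apply Fact D. □

*Proof of Theorem 4(b).* Let $X_1,\dots,X_d$ be jointly Gaussian standard vectors in $\mathbb R^N$, with cross-covariances $-I/k$. Divide the unit sphere into finitely many measurable cells of diameter at most $1/N$. The cells are the vertices, and $y_u$ is any point of cell $u$. A random hyperedge consists of the cells containing the points $X_i/|X_i|$.

As $N\to\infty$, with probability tending to one, all the inner products between these $d$ representatives lie within $1/k^2$ of $-1/k$. Condition on this event. This changes the average benefit of every coloring by an amount tending to zero. The $d$ cells are then distinct, and $0\le c_P\le2/k^2$ for each pair $P$ among them.

On such a hyperedge, merge exactly the pair $P$ with probability $c_P$, and merge nothing with the remaining probability. Then give the resulting classes distinct uniformly random colors. The proof of Lemma 6 uses only pairs that lie in a hyperedge, so it applies here. The SDP value is thus at least $d-d^2/k^2$.

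A coloring of the cells partitions $\mathbb R^N$, up to a null set, into $k$ classes. Let $A$ be a class, of Gaussian measure $x$. Put $J=|\{i:X_i\in A\}|$ and $\Lambda(A)=\mathbb E\max(J-1,0)$. Before conditioning, the average benefit is $d-\sum_A\Lambda(A)$.

Let $p=2k/(k-1)\in(2,3]$. By Fact C, two given $X_i$ both lie in $A$ with probability at least $x^p$. Three given $X_i$ all lie in $A$ with probability at most $x^{3k/(k+1)}$. Since $\max(J-1,0)\ge\binom J2-\binom J3$, we obtain

$$\Lambda(A)\ge x^p\qquad\text{and}\qquad\Lambda(A)\ge\binom d2x^p-\binom d3x^{3k/(k+1)}.\tag{10}$$

Let $\ell(x)=k^{-p}+pk^{1-p}(x-1/k)$ be the tangent to $x^p$ at $1/k$. It satisfies $\ell(x)\le x^p$ and $\ell(x)\le3k^{1-p}x$.

If $x\ge3d^2/k$, the first bound in (10) gives $\Lambda(A)\ge3d^2k^{1-p}x\ge\binom d2\ell(x)$. Otherwise, the second bound gives $\Lambda(A)\ge\binom d2\ell(x)-O_d(k^{-3})$. Summing over the $k$ classes,

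$$\sum_A\Lambda(A)\ge\binom d2k^{1-p}-O_d(k^{-2})\ge\binom d2\Big(\frac1k-\frac{2\ln k}{k^2}\Big)-O_d(k^{-2}).$$

For large $N$, the optimum divided by the SDP value is therefore at most $1-\frac{d-1}{2k}+\frac{(d-1)\ln k}{k^2}+O_d(k^{-2})$. Apply Fact D. □

## 6 Conclusions

The guarantee of the random schedule can be improved for all $k,d\ge2$. Under the UGC, the best possible ratio is exactly $\rho_k$ when $k$ is sufficiently large and $d\ge k$. For fixed $d$, it is now known through the term of order $\ln k/k^2$.

We have not determined the exact threshold for small $k$, or the optimal gain for all values of $d$ between a constant and $k$. It would also be useful to reach $\rho_k$ with constants small enough for practice.

## A Appendix: Gaussian and SDP Background

**Fact A (Gaussian interpolation).** Let $X$ be a centered Gaussian vector whose covariance $\Sigma(s)$ is affine in $s\in[0,1]$. If $\Psi$ is smooth with bounded derivatives, then

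$$\partial_s\mathbb E\Psi(X)=\frac12\sum_{i,j}\Sigma'_{ij}(s)\,\mathbb E\,\partial_i\partial_j\Psi(X).$$

This is the standard integration-by-parts identity behind Slepian's lemma.

**Fact B (Frieze and Jerrum [10]).** Let $g_1,\dots,g_k$ be independent standard Gaussian vectors. Let $\Gamma(x)$ be the probability that two unit vectors with inner product $x$ have their largest projection on the same $g_j$. Then $\Gamma(x)=\sum_{i\ge0}a_ix^i$ for $|x|\le1$, with all $a_i\ge0$, $\ a_0=1/k$, and $a_1\sim2\ln k/k$ as $k\to\infty$.

**Fact C (Chen, Dafnis and Paouris [5, Theorem 1], for indicator functions).** Let $X_1,\dots,X_j$ be jointly Gaussian standard vectors in $\mathbb R^N$. Suppose that all eigenvalues of their joint covariance matrix lie in $[a,b]$, with $a>0$. If $A$ has Gaussian measure $x$, then

$$x^{j/a}\le\Pr[X_1,\dots,X_j\in A]\le x^{j/b}.$$

**Fact D (Raghavendra [18]).** Fix an alphabet $[k]$ and a bounded payoff function of arity $d$. An instance is a probability distribution on $d$-tuples of variables, and the value of an assignment is its expected payoff.

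A solution of the *basic SDP* has a unit vector $b_0$, vectors $b_{u,i}$, and a distribution on assignments $\chi$ for each tuple. Within each tuple it satisfies

$$b_0\cdot b_{u,i}=\Pr[\chi(u)=i],\qquad b_{u,i}\cdot b_{v,j}=\Pr[\chi(u)=i,\ \chi(v)=j].$$

Its value is the expected payoff under these distributions.

Suppose that some finite instance has SDP value at least $v_1$ and optimum at most $v_0<v_1$. Assuming the UGC, for every sufficiently small $\zeta>0$ it is NP-hard to distinguish instances with optimum at least $v_1-\zeta$ from instances with optimum at most $v_0+\zeta$.

We take the payoff to be the number of distinct colors. A tuple with repeated variables is then a hyperedge of smaller size. Weights can be removed, with arbitrarily small error and a polynomial increase in size, by rounding them and repeating hyperedges.
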